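\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\one}{\mathbf 1}
\newcommand{\DetBIC}{\mathrm{DetBIC}}
\newcommand{\RandBIC}{\mathrm{RandBIC}}

\title{A Short Proof of the $4/3$ Lower Bound in Bayesian Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu'alem~\cite{Mu} recently constructed product priors, with two unrelated
machines, two jobs and a small parameter $\delta>0$, on which every randomized
Bayesian incentive compatible (BIC) mechanism has expected makespan at least
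$4/(3+\delta)$ times the expected optimum. We give a shorter proof for the same
priors and the same constant. Each allocation receives a score that lies between
the makespan it saves under one type and the makespan it loses under the other.
BIC orders the two expected scores, and the theorem follows without computing
any allocation probability.

We add two complements. First, changing one processing time in the instance
raises the asymptotic gap between deterministic and randomized BIC mechanisms
from $8/7$ to $4/3$, still with two machines, two jobs and two types per machine.
Second, we give a direct proof of Mu'alem's resource-augmentation bound for
MinWork under a bound on pairwise collisions.
\end{abstract}

\section{Introduction}

In strategic scheduling on unrelated machines, each of $m$ machines privately
knows how long it needs for each of $n$ jobs. A mechanism collects reports,
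assigns the jobs and pays the machines, with the aim of keeping the largest load
small. Nisan and Ronen~\cite{NR} posed the problem and showed that MinWork, which
gives every job to a fastest machine, is a truthful $m$-approximation. No
deterministic truthful mechanism does better in the worst case~\cite{CKK}.

How much of this loss remains when the types come from a known prior and truth
telling need only be a Bayesian equilibrium? The main theorem of
Mu'alem~\cite[Theorem~1]{Mu} shows that a factor approaching $4/3$ can remain,
even for randomized mechanisms with two independent machines and two jobs. The
purpose of this note is to simplify its proof.

\paragraph{The $4/3$ Lower Bound.}
The proof in~\cite{Mu} describes a mechanism by six interim allocation
probabilities. It expresses a ``switch inequality'' and two conditional makespan
estimates in these unknowns, and then eliminates the unknowns with the help of a
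further relation among them.

We keep the instance and the two incentive constraints, but compare single
allocations instead of distributions over them. Machine~1 has two types, $a$ and
$b$. We score an allocation by the difference between its costs to these types,
shifted and rescaled. A three-row table shows that, relative to makespan $2$,
\[
 \text{gain under } a\ \le\ \text{score}\ \le\ \text{loss under } b .
\]
By BIC, the expected score under $b$ is at least the expected score under $a$.
So the expected loss cancels the expected gain, and this is the whole proof
(Theorem~\ref{thm:main}). The six unknowns, the estimates in them and the
elimination are no longer needed.

\paragraph{A Larger Gap from Randomization.}
The score also shows which lottery restores incentive compatibility to the
first-best allocation. When job~2 is made less expensive on machine~2, that
lottery costs almost nothing, while deterministic mechanisms gain nothing. This
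gives an asymptotic gap of $4/3$ between the two classes
(Theorem~\ref{thm:separation}). The previous bound was $8/7$ and used a
separate construction~\cite[Theorem~2]{Mu}.

\paragraph{MinWork with Additional Machines.}
Mu'alem also bounds the makespan of MinWork on a replicated market in terms of
the probability that two jobs share a machine~\cite[Theorem~3]{Mu}. We obtain
the same bound from one quadratic inequality, in place of a convex maximization
over a polytope (Theorem~\ref{thm:augmentation}). Neither this result nor the
previous one is used in the proof of the lower bound.

\subsection{Related Work}

Mu'alem and Schapira~\cite{MS} proved a lower bound of $1.2$ for deterministic
BIC mechanisms. The only earlier proof of the $4/3$ bound that we know is the one
in~\cite{Mu}, which is the same in the September and December 2026 versions.

Adding two incentive constraints to cancel the payments is the standard
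weak-monotonicity argument~\cite{Roc,BCLMNS}, and both \cite{MS} and~\cite{Mu}
rely on it. Our score can be read as a Lagrangian term for that inequality, in
the spirit of the duality framework of Cai, Devanur and Weinberg~\cite{CDW}. Its
scale factor is implicit in the last substitution of Mu'alem's proof. We do not
use any duality theorem.

Without a prior, Anastasiadis et al.~\cite{ACKKS} and Wang, Xu and
Zhang~\cite{WXZ} proved a lower bound of $(m+1)/2$ for mechanisms that are
truthful in expectation. Li~\cite{Li} determined the optimal ratio for every $m$;
for two machines it is about $1.506$. These lower bounds assume a stronger
incentive property than BIC. One device from Li's upper bounds, the choice of a
representative job on each machine of a comparison
schedule~\cite[Lemma~2.2]{Li}, appears in algebraic form in our proof of
Theorem~\ref{thm:augmentation}.

\section{Model and Preliminaries}

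We use the model of~\cite{Mu}. The type of machine $i$ is a random vector
$T_i=(T_{i1},\dots,T_{in})$ of nonnegative processing times. For a vector $v$ and
a set $J$ of jobs, write $v(J)=\sum_{j\in J}v_j$. An allocation partitions the
jobs into possibly empty sets $J_1,\dots,J_m$, and its makespan is
$\max_i T_i(J_i)$. The \emph{first best} $\OPT_m$ is the least makespan of an
allocation for the realized types.

A mechanism $M$ maps the reports to an allocation and to payments, possibly at
random. Payments have finite expectations, and a machine's utility is its
payment minus its load. The mechanism is \emph{BIC} if no machine, given its own
type, can raise its expected utility by misreporting while the others report
truthfully. We write $\Cmax(M)$ for the makespan under truthful reports.
Individual rationality is not assumed.

\section{The \texorpdfstring{$4/3$}{4/3} Lower Bound}
\label{sec:main}

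This section contains the complete proof of the main theorem.

\paragraph{The hard instance.}
Let $0<\delta<1$. There are two machines and two jobs. Machine~1 is equally
likely to have type
\[
 a=(1,\ \delta)\qquad\text{or}\qquad b=(1-\delta,\ 2).
\]
Machine~2 has type $(2,h)$, where $h\ge 2/\delta$ is a random variable
independent of the type of machine~1. The prior of~\cite{Mu} is the case in
which $\delta<1/4$ and $h$ is uniform on $\{2/\delta,\,4/\delta\}$.

\paragraph{The first-best optimum.}
Identify an allocation with the set $J$ of jobs on machine~1, and let $C_a(J)$
and $C_b(J)$ be its makespans under the two types, for the realized $h$. These
makespans are $2$ and $2$ if $J=\{2\}$. They are $1+\delta$ and $3-\delta$ if
$J=\{1,2\}$. Both are at least $h\ge2/\delta>2$ if $2\notin J$. Hence the first
best is $1+\delta$ under $a$ and $2$ under $b$, and $\E[\OPT_2]=(3+\delta)/2$.

\begin{theorem}[Randomized BIC lower bound; cf.~{\cite[Theorem~1]{Mu}}]
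\label{thm:main}
On this instance, every randomized BIC mechanism $M$ has $\E[\Cmax(M)]\ge2$.
Consequently
\[
 \frac{\E[\Cmax(M)]}{\E[\OPT_2]}\ \ge\ \frac{4}{3+\delta},
\]
and the right side tends to $4/3$ as $\delta\to0$.
\end{theorem}

\begin{proof}
Define the \emph{score} of an allocation by
\begin{equation}
\label{eq:score}
 \sigma(J)=\Bigl(\frac1\delta-1\Bigr)\bigl(a(J)-b(J)+2-\delta\bigr).
\end{equation}
The second factor equals $0,\ \delta,\ 2-\delta,\ 2$ for
$J=\{2\},\ \{1,2\},\ \varnothing,\ \{1\}$, respectively. This gives the table
\begin{equation}
\label{eq:table}
\begin{array}{lccc}
\toprule
 & \text{gain } 2-C_a(J) & \text{score }\sigma(J) & \text{loss } C_b(J)-2\\
\midrule
J=\{2\}   & 0        & 0                    & 0\\
J=\{1,2\} & 1-\delta & 1-\delta             & 1-\delta\\
2\notin J & \le 0    & \in[0,\ 2/\delta-2]  & \ge 2/\delta-2\\
\bottomrule
\end{array}
\end{equation}
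In every row, gain $\le$ score $\le$ loss.

Let $X_a,X_b$ be the random sets that machine~1 receives on reporting $a,b$, and
let $P_a,P_b$ be its expected payments. The randomness comes from $h$ and the
mechanism, so it is independent of the true type of machine~1. BIC therefore
gives
\[
 \E[a(X_a)-a(X_b)]\ \le\ P_a-P_b\ \le\ \E[b(X_a)-b(X_b)].
\]
By~\eqref{eq:score}, the inequality between the outer terms says that
$\E[\sigma(X_a)]\le\E[\sigma(X_b)]$. Thus
\begin{equation}
\label{eq:chain}
 2-\E[C_a(X_a)]\ \le\ \E[\sigma(X_a)]\ \le\ \E[\sigma(X_b)]\ \le\ \E[C_b(X_b)]-2,
\end{equation}
and so $\E[\Cmax(M)]=\frac12\E[C_a(X_a)]+\frac12\E[C_b(X_b)]\ge2$.
\end{proof}

The score requires no guessing. BIC controls the quantity $a(J)-b(J)$, and
$\sigma$ is the unique affine function of it that agrees with the first two rows
of~\eqref{eq:table}. The bound is exact for this instance, since a mechanism
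that ignores the reports and chooses $J=\{2\}$ always has makespan~$2$.

\section{A Larger Deterministic--Randomized Separation}

The first best has score $1-\delta$ under $a$ and score $0$ under $b$, so it is
not BIC. A randomized mechanism can equalize the expected scores by choosing
$J=\{1\}$ with probability $\delta/2$ under $b$. If $h$ stays bounded as
$\delta\to0$, the cost of this repair vanishes. A deterministic mechanism on four
equally likely profiles has no such rare event available.

Write $\OPT_{\DetBIC}$ and $\OPT_{\RandBIC}$ for the least expected makespans of
deterministic and of randomized BIC mechanisms.

\begin{theorem}[Deterministic versus randomized BIC]
\label{thm:separation}
Let $0<\delta<1$. In the instance of Section~\ref{sec:main}, drop the condition
$h\ge2/\delta$ and let $h$ be uniform on $\{8,16\}$. For this product prior,
\[
 \frac{\OPT_{\DetBIC}}{\OPT_{\RandBIC}}\ \ge\ \frac{4}{3+6\delta},
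\]
and the right side tends to $4/3$ as $\delta\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:separation}.

\section{Resource Augmentation}

Now let the $m\times n$ matrix $T$ have an arbitrary joint distribution.
Following~\cite{Mu}, draw $r\ge1$ independent copies $T^{(1)},\dots,T^{(r)}$ and
regard their $mr$ rows as separate machines, called \emph{slots}. The mechanism
$\MW^{(r)}$ sends job $j$ to a slot $R_j$ on which it is fastest, breaking ties
uniformly and independently across jobs. Let $\tau_j$ be the time of job $j$ on
that slot, and put $\tau=(\tau_1,\dots,\tau_n)$. The benchmark $\OPT_m$ still
refers to a single copy of $T$.

\begin{theorem}[{\cite[Theorem~3]{Mu}}]
\label{thm:augmentation}
Suppose that $\Delta\ge0$ and that $\Prb[R_j=R_{j'}\mid\tau]\le\Delta/(mr)$
almost surely for all $j\ne j'$. Then
\[
 \E[\Cmax(\MW^{(r)})]\ \le\ \Bigl(1+\frac{\Delta(m-1)}{2r}\Bigr)\,\E[\OPT_m].
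\]
\end{theorem}

The proof, in Appendix~\ref{app:augmentation}, groups the jobs by an optimal
schedule and charges only for collisions between different groups.

\section{Conclusion}

Mu'alem's $4/3$ bound comes down to one comparison. On each allocation, the gain
under $a$ is at most the score and the loss under $b$ is at least the score,
while BIC prevents the expected score from being lower under $b$. The same score
yields an asymptotic $4/3$ gap between deterministic and randomized BIC
mechanisms. The lower-bound arguments use the incentives of only one machine. We
do not know whether the incentives of both can force a larger constant for
two-machine product priors.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:separation}}
\label{app:separation}

\begin{proof}
For a deterministic BIC mechanism we use the case distinction
of~\cite[Claim~2]{Mu}. If job~2 goes to machine~2 on one of the four profiles,
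that profile alone contributes at least $8/4=2$ to the expected makespan.
Otherwise only the first two rows of~\eqref{eq:table} occur. They do not involve
$h$, so \eqref{eq:chain} still holds. Thus $\OPT_{\DetBIC}\ge2$.

For the randomized mechanism, let $Y$ be $\{1\}$ with probability $\delta/2$ and
$\{2\}$ otherwise. Then
\[
 \E[\sigma(Y)]=\frac\delta2\Bigl(\frac2\delta-2\Bigr)=1-\delta=\sigma(\{1,2\}).
\]
By~\eqref{eq:score}, the differences $a(\{1,2\})-\E[a(Y)]$ and
$b(\{1,2\})-\E[b(Y)]$ therefore have a common value $\pi$. If machine~1 reports
$a$, give it both jobs and pay it $\pi$. On any other report, give it $Y$ and pay
it nothing. Machine~2 receives the remaining jobs and no payment, whatever it
reports. Both types of machine~1 are indifferent among all reports, and
machine~2 cannot affect the outcome, so the mechanism is BIC. (Adding $16$ to
every payment also makes it individually rational.)

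The makespan is $1+\delta$ under $a$. Under $b$, its expectation is
$2(1-\delta/2)+(\delta/2)\E[h]=2+5\delta$. Hence
$\OPT_{\RandBIC}\le(3+6\delta)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:augmentation}}
\label{app:augmentation}

\begin{proof}
As in~\cite{Mu}, we start from the inequality $N\le1+\binom N2$ for integers
$N\ge0$. Apply it to a sum of independent Bernoulli variables and take
expectations. This gives
\begin{equation}
\label{eq:pairs}
 \sum_{i=1}^m y_i\ \le\ 1+\sum_{i<k}y_iy_k
 \qquad\text{for all }y_1,\dots,y_m\in[0,1].
\end{equation}

Condition on $\tau$. As a function of $\tau$ alone, choose a partition
$J_1,\dots,J_m$ of the jobs that minimizes $A=\max_i\tau(J_i)$. Since
$\tau_j\le T^{(1)}_{ij}$ for all $i$ and $j$, we have $A\le\OPT_m(T^{(1)})$. If
$A=0$, the makespan is zero. Otherwise, for each slot $s$ put
\[
 y_{is}=\frac1A\sum_{j\in J_i}\tau_j\one\{R_j=s\}\ \in[0,1].
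\]
The load of slot $s$ is $A\sum_i y_{is}$. Applying~\eqref{eq:pairs} to a most
loaded slot, and adding the nonnegative terms of the other slots, yields
\[
 \frac{\Cmax(\MW^{(r)})}{A}
 \ \le\ 1+\sum_{i<k}\sum_s y_{is}y_{ks}
 \ =\ 1+\sum_{i<k}\ \sum_{j\in J_i,\,j'\in J_k}
 \frac{\tau_j\tau_{j'}}{A^2}\,\one\{R_j=R_{j'}\}.
\]
For each pair $i<k$, the weights $\tau_j\tau_{j'}/A^2$ sum to at most $1$.
Therefore
\[
 \E[\Cmax(\MW^{(r)})\mid\tau]
 \ \le\ A\Bigl(1+\binom m2\frac{\Delta}{mr}\Bigr)
 \ =\ A\Bigl(1+\frac{\Delta(m-1)}{2r}\Bigr).
\]
Take expectations and use $\E[A]\le\E[\OPT_m]$.
\end{proof}

\end{document}
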